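\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Prob}{\operatorname{Pr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title[Decay conditions for bounding the floor]{Sharp Decay Conditions for Bounding the Equilibrium Floor of Random Fields and Zero-Field Ferromagnets}
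\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast correlations must decay for the variance of a spatial average to be bounded from $k$ realisations on a $d$-dimensional torus of $n$ sites. The bound must have asymptotic confidence $1-\alpha$ over all fields of a class whose covariances at distance $\ell$ are at most $r(\ell)$ in modulus, and must be of order $1/n$ for independent sites. For stationary $\pm1$ fields such a bound exists exactly when $\sum\ell^{d-1}r(\ell)<\infty$, and for one realisation of a stationary Gaussian field of unknown mean exactly when $r(\ell)=O(\ell^{-d})$. For zero-field Ising ferromagnets with unknown couplings the exact condition is $r(\ell)=O(\ell^{-d/2})$ if $\alpha<2^{-k}$, and there is no condition if $\alpha>2^{-k}$. If the couplings are translation invariant, one realisation suffices at every level with no decay assumption. That bound has the optimal limit law when the total coupling per site is bounded and the susceptibility is at most $n^{1/100}$.
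\end{abstract}

\maketitle

\section{Introduction}

An average taken over one configuration of a random system differs from its equilibrium mean, even when every component has been read. Singhania \cite{Singhania} calls the variance of this difference the floor, and shows that it limits the tolerance which the sample average can certify. The floor is a property of the ensemble. An observer who does not know the law of the system must bound it from the data, which often consist of one configuration or a handful of replicates \cite{GelmanRubin}.

Question~1 of \cite{Singhania} asks whether one realisation is enough. Proposition~9.1 there shows that stationarity alone does not suffice, and the paper closes with the problem of finding the right condition on the decay of correlations. Related impossibility results are known for the mean of a distribution \cite{BahadurSavage} and for a spectral density at zero \cite{Faust,Potscher}. For Ising models, one configuration can be used to estimate the temperature when the graph is known \cite{BhattacharyaMukherjee,ChatterjeeSG}, with sharp constants on subcritical random graphs \cite{MBCB}, or to estimate structured couplings in Frobenius norm \cite{Dagan}. A bounded Frobenius error does not control the floor, since independent spins and an ordered Curie--Weiss model are at bounded distance. Central limit theorems \cite{Aizenman,ADC,NewmanCLT} do give a bound, but only if the model is known beforehand to have Gaussian fluctuations.

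We solve the problem for four classes of fields. Write $\chi$ for $n$ times the floor, and let a non-increasing function $r(\ell)$ bound the covariances at distance $\ell$. We seek an upper confidence bound for $\chi$ from $k$ realisations that has asymptotic level $1-\alpha$ over the class and stays bounded for independent sites. For stationary $\pm1$ fields it exists exactly when $r$ is summable over the lattice. For one realisation of a stationary Gaussian field of unknown mean the exact condition is $r(\ell)=O(\ell^{-d})$. These two cases are elementary, and our main results concern zero-field ferromagnets with unknown couplings. Such a model can conceal a diverging $\chi$ from $k$ realisations with probability $2^{-k}$, and no more. When $\alpha<2^{-k}$, a bound exists exactly when $r(\ell)=O(\ell^{-d/2})$. The borderline decay admits non-Gaussian limits, so sufficiency cannot come from a central limit theorem. We derive it from a free-energy inequality for arbitrary ferromagnets and a rigidity property of Lee--Yang laws with an atom at zero. Finally, translation-invariant couplings need no decay assumption at all. One realisation gives a bound that is valid at every range and temperature. When the total coupling per site is bounded and $\chi\le n^{1/100}$, its ratio to $\chi$ has an explicit limit law which no valid bound improves.

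Section~\ref{sec:prelim} defines the problem and Section~\ref{sec:methods} collects the tools. Section~\ref{sec:fields} treats sign fields and Gaussian fields. Section~\ref{sec:ferro} proves the replicate threshold and the decay condition for ferromagnets, and Section~\ref{sec:stat} treats translation-invariant couplings. Section~\ref{sec:discussion} describes the limits of the results and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fields and their floor}

Let $\T=(\mathbb Z/L\mathbb Z)^d$, let $n=L^d$, and let $|x|$ be the distance from $x$ to $0$ in the supremum norm. A field $(X_x)_{x\in\T}$ with law $\nu$ is stationary if $\nu$ is invariant under translations. Its average $O=\frac1n\sum_xX_x$ has floor $\Var_\nu(O)$, and we work with the susceptibility
\[
\chi=n\Var_\nu(O)=\frac1n\sum_{x,y}\Cov_\nu(X_x,X_y).
\]
When $O_\infty=\E_\nu O\ne0$, the relative floor of \cite{Singhania} is $R_n=\chi/(nO_\infty^2)$.

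\begin{definition}[Decay]
A profile is a non-increasing function $r:\{0,1,\dots\}\to[0,1]$ with $r(0)=1$. A field has decay $r$ if $|\Cov(X_x,X_y)|\le r(|x-y|)$ for all $x,y$.
\end{definition}

The profile $r\equiv1$ imposes no decay. Limits are taken as $L\to\infty$ with $d$, $r$, the number of realisations $k\ge1$ and the level $\alpha\in(0,1)$ fixed. Throughout, $Z$ is standard normal and $q_\alpha$ is defined by $\Prob(Z^2\le q_\alpha)=\alpha$.

\subsection{Conservative bounds}

A class specifies a set of laws on each torus. A bound is a statistic $U=U_L\ge0$ of $k$ independent, fully observed realisations. It may depend on the class and on $\alpha$.

\begin{definition}[Valid and informative bounds]
A bound is valid for a class if
\[
\limsup_{L\to\infty}\ \sup_\nu\ \Prob_\nu\bigl(U<\chi(\nu)\bigr)\le\alpha,
\]
where $\nu$ ranges over the class. It is informative if $\limsup_L\sup_\nu\Prob_\nu(U>u)\to0$ as $u\to\infty$, where $\nu$ now ranges over the members of the class with independent, identically distributed sites.
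\end{definition}

Independent sites have $\chi\le1$, so being informative is a weak demand, and our lower bounds rule out even this. In Sections~\ref{sec:fields} and~\ref{sec:ferro} the bounds that we construct have the stronger property
\begin{equation}\label{eq:tight}
\E_\nu U\le C\bigl(1+\chi(\nu)\bigr)\quad\text{for every $\nu$ in the class},
\end{equation}
with $C$ independent of $L$ and $\nu$.

\subsection{Ferromagnets}

\begin{definition}[Ferromagnet]
A ferromagnet is a law on $\{\pm1\}^\T$ with weights proportional to $\exp\bigl(\sum_{\{x,y\}}J_{xy}\sigma_x\sigma_y\bigr)$, where the sum is over all pairs of distinct sites and $0\le J_{xy}<\infty$. It is stationary if $J_{xy}=J(y-x)$ for an even function $J$ with $J(0)=0$.
\end{definition}

The external field is thus zero, and the couplings may have any range and depend on $L$. We write $\av{\cdot}$ for the expectation, $\sigma_A=\prod_{x\in A}\sigma_x$, and
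\[
G_{xy}=\av{\sigma_x\sigma_y},\qquad\chi_x=\sum_yG_{xy},\qquad M=\sum_x\sigma_x,\qquad s^2=\av{M^2}=n\chi.
\]
The fraction of plus spins has relative floor $R_n=\chi/n$. In proofs we tilt the law by $e^{hM}$ with $h\ge0$. The tilted expectation is $\av{\cdot}_h$, the covariance is $\av{\cdot\,;\cdot}_h$, and $m_x=\av{\sigma_x}_h$.

\section{Methods}\label{sec:methods}

The facts in this section hold for ferromagnets on any finite set of sites.

\subsection{Correlation inequalities}

Griffiths' inequalities \cite{Griffiths,KellySherman} state that $\av{\sigma_A}_h\ge0$ and $\av{\sigma_A;\sigma_B}_h\ge0$, so correlations increase with the couplings. The GHS inequality \cite{GHS} is
\begin{equation}\label{eq:ghs}
\av{\sigma_x;\sigma_y\sigma_z}_h\le m_y\av{\sigma_x;\sigma_z}_h+m_z\av{\sigma_x;\sigma_y}_h,
\end{equation}
and makes $m_x$ concave in $h\ge0$. We use two forms of Lebowitz's inequality \cite{EllisMonroe,Lebowitz}. If $\sigma,\sigma'$ are independent with law $\av\cdot_h$, the expectation of any monomial in the differences $\sigma_x-\sigma'_x$ is non-increasing in $h\ge0$. At $h=0$,
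\begin{equation}\label{eq:wick}
\av{\sigma_x\sigma_y\sigma_z\sigma_w}\le G_{xy}G_{zw}+G_{xz}G_{yw}+G_{xw}G_{yz}.
\end{equation}
Together with Aizenman's tree diagram bound \cite{Aizenman}, this gives
\begin{equation}\label{eq:tree}
0\le3s^4-\av{M^4}\le2\sum_x\chi_x^4 .
\end{equation}
Newman's Gaussian inequality \cite{NewmanGauss} is $\av{\sigma_x\sigma_A}\le\sum_{y\in A}G_{xy}\av{\sigma_{A\setminus\{y\}}}$. Since $e^{hM}$ is proportional to $\sum_A(\tanh h)^{|A|}\sigma_A$, it implies
\begin{equation}\label{eq:tanh}
m_x\le\chi_x\tanh h .
\end{equation}

\subsection{Lee--Yang limits}

If $\E e^{zX}$ is even, is bounded in modulus by $Ce^{C|z|^2}$, and has only imaginary zeros, then \cite[Proposition~2]{NewmanLY}
\begin{equation}\label{eq:product}
\E e^{zX}=e^{bz^2/2}\prod_j\Bigl(1+\frac{z^2}{a_j^2}\Bigr),\qquad b\ge0,\quad a_j>0,\quad\sum_ja_j^{-2}<\infty.
\end{equation}
The variance is $b+2\sum_ja_j^{-2}$ and the fourth cumulant is $-12\sum_ja_j^{-4}$. By the Lee--Yang theorem \cite{LeeYang} this applies to $\sum_xf_x\sigma_x$ for $f\ge0$, and therefore
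\begin{equation}\label{eq:subg}
\ln\bigl\langle e^{\sum_xf_x\sigma_x}\bigr\rangle\le\frac12\sum_{x,y}f_xG_{xy}f_y\qquad(f\ge0).
\end{equation}

\begin{lemma}\label{lem:limit}
Every sequence of ferromagnets has a subsequence along which $M/s$ converges in law, and its Laplace transform converges locally uniformly in $\mathbb C$. The limit $X$ satisfies \eqref{eq:product}, $\E X^2=1$ and $\Prob(X=0)\le\frac12$. If $\sum_x\chi_x^4=o(s^4)$, then $X$ is standard normal.
\end{lemma}

\begin{proof}
By \eqref{eq:subg} and symmetry, $|\av{e^{zM/s}}|\le e^{|z|^2/2}$. This gives the subsequence and the convergence of all moments, and Hurwitz's theorem gives \eqref{eq:product}. If $\Prob(X=0)>\frac12$, then $\E e^{itX}>0$ for all real $t$. The product is then empty and $X$ is standard normal, a contradiction. If $\sum_x\chi_x^4=o(s^4)$, the fourth cumulant of $X$ vanishes by \eqref{eq:tree}, and the product is empty.
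\end{proof}

\subsection{Graphical representations}\label{sec:graphical}

For a set of sites $S$, let $G^S$ be the two-point function of the ferromagnet obtained by deleting all other sites, with $G^S_{xy}=0$ unless $x,y\in S$. For each $h\ge0$ there is a random set of sites $\cK$ such that
\begin{equation}\label{eq:ghost}
\Prob(x\in\cK)=m_x^2,\qquad\av{\sigma_x;\sigma_y}_h=\E\,G^{\T\setminus\cK}_{xy}.
\end{equation}
It is the cluster of the ghost vertex in the sum of two independent sourceless random currents. Both identities come from the switching lemma, the second after conditioning on that cluster \cite{Aizenman,AizenmanFernandez}.

We also use the random-cluster measure with cluster weight $2$ and edge parameters $1-e^{-2J_{xy}}$ \cite{Grimmett}. Giving its clusters independent uniform signs produces $\sigma$, so the cluster $\cC_x$ of $x$ contains $y$ with probability $G_{xy}$. The measure increases stochastically with $J$.

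Put $v_e=\tanh J_e$, and write $\partial\zeta$ for the set of vertices of odd degree in an edge set $\zeta$. Choose $\zeta$ subject to $\partial\zeta=\{x\}\triangle\{y\}$ with probability proportional to $\prod_{e\in\zeta}v_e$, and add each edge independently with probability $v_e$. The result has the random-cluster law conditioned on $y\in\cC_x$. For $x=y$ this is the coupling of \cite{GrimmettJanson}. The general case follows because an edge set connecting $x$ to $y$ contains as many such $\zeta$ as even subgraphs, while any other edge set contains none.

\section{Stationary fields}\label{sec:fields}

\subsection{Sign fields}

With no structure beyond stationarity, the data cannot replace summability. As in \cite{BahadurSavage}, the obstruction is a rare event.

\begin{proposition}\label{prop:sign}
For every $k$ and $\alpha$, the class of stationary $\pm1$ fields with decay $r$ has a valid informative bound if and only if $\sum_\ell\ell^{d-1}r(\ell)<\infty$. In that case a valid bound satisfies \eqref{eq:tight}.
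\end{proposition}

\begin{proof}
If the sum is finite, take the constant $U=\sum_{x\in\mathbb Z^d}r(|x|)$.

Otherwise put $\delta=\bigl(\sum_{j=1}^{L-1}j^{d-1}r(j)\bigr)^{-1/2}$, which tends to zero. Draw $\ell\in\{1,\dots,L\}$ with $\Prob(\ell>j)=\delta r(j)$ for $1\le j<L$. Give every site an independent uniform label in $[0,1]$ and an independent uniform sign. As in min-wise hashing \cite{Broder}, let $X_x$ be the sign of the site with the smallest label in $Q_x=x+\{0,\dots,\ell-1\}^d$. The field is stationary and centred. Given $\ell$, its covariance is $|Q_x\cap Q_y|/|Q_x\cup Q_y|$, which vanishes for $|x-y|\ge\ell$ and has sum over $y$ at least $\ell^d/2$. The field therefore has decay $r$, and $\chi\ge\frac12\E\ell^d\ge1/(2\delta)\to\infty$.

With probability at least $(1-\delta)^k$, all $k$ realisations have $\ell=1$ and consist of independent signs. An informative bound thus falls below $\chi$ with probability tending to one.
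\end{proof}

\subsection{Gaussian fields}

A Gaussian field cannot place its variance on a rare event, and a slightly weaker condition suffices. The lower bound below uses the example of \cite[Proposition~9.1]{Singhania}. The upper bound uses a low-frequency projection, as in \cite{Muller}.

\begin{proposition}\label{prop:gauss}
Consider stationary Gaussian fields with arbitrary mean and decay $r$. For $k=1$ a valid informative bound exists if and only if $r(\ell)=O(\ell^{-d})$. For $k\ge2$ one exists for every $r$. Whenever one exists, a valid bound satisfies \eqref{eq:tight}.
\end{proposition}

\begin{proof}
For $k\ge2$, the averages of two realisations give $U=n(O_1-O_2)^2/(2q_\alpha)$, which has the law of $\chi Z^2/q_\alpha$.

Let $k=1$, $L\ge3$ and $r(\ell)=O(\ell^{-d})$. The coefficient $F=n^{-1/2}\sum_xX_xe^{2\pi ix_1/L}$ is a centred circular complex Gaussian, so $|F|^2$ is exponential. Its mean differs from $\chi$ by at most $2\pi^2L^{-2}\sum_x|x|^2r(|x|)\le C$. Hence $U=|F|^2/\alpha+C$ is valid and satisfies \eqref{eq:tight}.

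Conversely, put $\rho=r(L)/2$ and $X_x=\sqrt{1-\rho}\,Z_x+\sqrt\rho\,Z$ with independent standard normal variables. This field has decay $r$ and $\chi\ge L^dr(L)/2$. Given $Z$ its sites are independent and identically distributed, so an informative bound stays bounded in probability. It cannot be valid if $L^dr(L)$ is unbounded.
\end{proof}

\section{Ferromagnets with unknown couplings}\label{sec:ferro}

\subsection{The replicate threshold}

For a ferromagnet, $M^2/n$ is an unbiased estimate of $\chi$. It can be far too small when two ordered components cancel, and the cancellation can leave no other trace in the data.

\begin{theorem}[Replicate threshold]\label{thm:replicates}
Consider the class of ferromagnets with decay $r$.
\begin{enumerate}
\item[(a)] If $\alpha>2^{-k}$, then for every $r$ there is a valid bound satisfying \eqref{eq:tight}.
\item[(b)] If $\alpha<2^{-k}$ and $\ell^{d/2}r(\ell)$ is unbounded, no valid bound is informative.
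\end{enumerate}
\end{theorem}

At 95\% confidence and with no decay assumption, five realisations are therefore enough, and four are not.

\begin{proof}
For (a), choose $p>\frac12$ with $p^k\le\alpha$. There is $\varepsilon>0$ such that $\Prob(M^2\le\varepsilon s^2)\le p$ for every ferromagnet, since otherwise some limit in Lemma~\ref{lem:limit} would have an atom of mass at least $p$ at zero. Take $U=\max_{j\le k}M_j^2/(\varepsilon n)$, where $M_j$ belongs to the $j$th realisation.

For (b), put $\theta=\min\{r(L),n^{-1/3}\}$ and restrict to a sequence of $L$ along which $n\theta^2\to\infty$. Fix two sites, called hubs. Attach every other site to one hub, with a coupling whose hyperbolic tangent is $\theta$, and set all remaining couplings to zero. Distinct sites have correlation at most $\theta\le r(L)$, so the model has decay $r$. If the hubs have $N_1$ and $N_2$ neighbours, then
\[
\chi\ge\frac{\theta^2(N_1^2+N_2^2)}n\ge\frac{\theta^2(n-2)^2}{2n}\longrightarrow\infty .
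\]

Now choose the attachments independently and uniformly, and draw all $k$ realisations from the resulting model. Let $E$ be the event that the hubs have opposite spins in every realisation. It has probability $2^{-k}$. Given that the hub spins are $\xi$ and $-\xi$, with $\xi\in\{\pm1\}^k$, the spin vectors at the other sites are independent. Each has density
\[
\frac12\prod_{j=1}^k(1+\theta\xi_jw_j)+\frac12\prod_{j=1}^k(1-\theta\xi_jw_j)=\sum_{|S|\text{ even}}\theta^{|S|}\prod_{j\in S}\xi_jw_j
\]
with respect to the uniform law of $w\in\{\pm1\}^k$. The second moment of this density is at most $1+2^k\theta^4$, and $n\theta^4\to0$. So on $E$ the law of the data is within $o(1)$ in total variation of the law of independent signs restricted to $E$.

If $U$ is informative, it follows that $\liminf\Prob(U\le u)>\alpha$ for some fixed $u$. The same then holds for a deterministic sequence of attachments, and $U$ is not valid.
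\end{proof}

\subsection{A free-energy inequality}

To show that the exponent $d/2$ is exact, we need to know that weakly magnetised sites cannot sustain rigid order. The next inequality expresses this. It is in the spirit of the differential inequality of Aizenman, Barsky and Fern\'andez \cite{ABF}, but involves neither translation invariance nor the size of the couplings.

\begin{proposition}\label{prop:free}
For every ferromagnet and every $h\ge0$,
\begin{equation}\label{eq:free}
\ln\av{e^{hM}}\le\frac{h^2}2\av{M;M}_h+\frac12\sum_x\frac{m_x^4}{1-m_x^2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\Psi(S)$ be the value of $\ln\av{e^{hM}}$ for the ferromagnet on $S\subseteq\T$. We first bound the cost of deleting a site $x\in S$. Put $Y=\sum_{y\in S\setminus\{x\}}J_{xy}\sigma_y$ and, with expectations in the model on $S\setminus\{x\}$,
\[
c_\pm=\av{e^{\pm(Y+h)}}_h,\qquad c_0=\av{e^Y}=\av{e^{-Y}}.
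\]
Summing over $\sigma_x$ gives $e^{\Psi(S)-\Psi(S\setminus\{x\})}=(c_++c_-)/(2c_0)$. It also shows that the magnetisation of $x$ in the model on $S$ is $\mu=(c_+-c_-)/(c_++c_-)$. Hence
\[
e^{\Psi(S)-\Psi(S\setminus\{x\})}=\frac{\sqrt{c_+c_-}}{c_0\sqrt{1-\mu^2}}.
\]
The product $c_+c_-$ is the expectation of $\exp\sum_yJ_{xy}(\sigma_y-\sigma_y')$ for two independent copies. This is a power series in the differences with non-negative coefficients, so Lebowitz's inequality gives $c_+c_-\le c_0^2$. By Griffiths' inequalities $0\le\mu\le m_x$, and therefore
\[
\Psi(S)-\Psi(S\setminus\{x\})\le-\frac12\ln(1-m_x^2)\le\frac{m_x^2}{2(1-m_x^2)}.
\]
Delete the sites of the random set $\cK$ one at a time, and apply \eqref{eq:subg} to what remains. This gives
\[
\Psi(\T)\le\frac{h^2}2\sum_{x,y}G^{\T\setminus\cK}_{xy}+\sum_{x\in\cK}\frac{m_x^2}{2(1-m_x^2)},
\]
and \eqref{eq:free} follows on averaging with \eqref{eq:ghost}.
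\end{proof}

\subsection{Atoms of Lee--Yang laws}

For a random variable $X$ put $\psi(H)=\ln\E e^{HX}$. Then $I(H)=H\psi'(H)-\psi(H)$ is the relative entropy of the tilted law with respect to the law of $X$.

\begin{lemma}\label{lem:atom}
If $X$ satisfies \eqref{eq:product}, $\E X^2=1$ and $\Prob(X=0)=p>0$, then $I$ is bounded on $[0,\infty)$.
\end{lemma}

\begin{proof}
Let $\varphi(z)=\E e^{izX}$. For a sufficiently large $\tau$ and every real $t$,
\[
\frac1{2\tau}\int_{t-\tau}^{t+\tau}\varphi(u)\,du\ge p-\E\bigl[\min\{1,|\tau X|^{-1}\};X\ne0\bigr]\ge\frac p2 .
\]
So there is a real $t_0$ with $|t_0-t|\le\tau$ and $\varphi(t_0)\ge p/2$. By \eqref{eq:product}, $(\ln\varphi)''(z)=-b-\sum_a(z-a)^{-2}$, where $a$ runs over the real zeros $\pm a_j$. Since $|\varphi'|,|\varphi''|\le1$ on the real line,
\[
|(\ln\varphi)'(t_0)|\le\frac2p,\qquad b+\sum_a\frac1{(t_0-a)^2}=\frac{\varphi'(t_0)^2}{\varphi(t_0)^2}-\frac{\varphi''(t_0)}{\varphi(t_0)}\le\frac6{p^2}.
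\]
In the cone $|\operatorname{Re}z-t_0|\le\operatorname{Im}z$ we have $|z-a|\ge|t_0-a|/\sqrt2$, so $|(\ln\varphi)''|\le12/p^2$ there. Taylor's formula along the segment from $t_0$ to $t+i\tau$ gives $\ln|\varphi(t+i\tau)|>-C$, where $C$ depends only on $p$ and $\tau$.

By \eqref{eq:product}, $|\varphi(t+iy)|$ is non-decreasing in $y\ge0$. Thus $w=\ln|\varphi|+C$ is a positive harmonic function on the half-plane $\operatorname{Im}z>\tau$, and Harnack's inequality gives $|\nabla w|\le w/(\operatorname{Im}z-\tau)$. At $z=iH$ this reads
\[
(H-\tau)\psi'(H)\le\psi(H)+C\qquad(H>\tau).
\]
It follows that $(\psi(H)+C)/(H-\tau)$ is non-increasing, so $\psi'$ is bounded on $[2\tau,\infty)$. Hence so is $I(H)\le C+\tau\psi'(H)$.
\end{proof}

\subsection{The decay condition}

\begin{theorem}[Sharp decay]\label{thm:decay}
Let $r(\ell)=O(\ell^{-d/2})$. For every $\alpha$ there is $\varepsilon=\varepsilon(d,r,\alpha)>0$ such that, on every torus and for every ferromagnet with decay $r$,
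\begin{equation}\label{eq:decay}
\Prob\Bigl(\chi\le\frac{1+M^2/n}{\varepsilon}\Bigr)\ge1-\alpha .
\end{equation}
Consequently, when $\alpha<2^{-k}$, ferromagnets with decay $r$ have a valid informative bound if and only if $r(\ell)=O(\ell^{-d/2})$. In that case one realisation gives a valid bound satisfying \eqref{eq:tight}.
\end{theorem}

\begin{proof}
In view of Theorem~\ref{thm:replicates}(b), it suffices to prove \eqref{eq:decay}. If it fails for every $\varepsilon$, there are ferromagnets with decay $r$, indexed by $j$, for which $\chi\to\infty$ and $\Prob(M^2\le s^2/j)>\alpha$. By Lemma~\ref{lem:limit} we may assume that $M/s$ converges to a limit $X$, and $\Prob(X=0)\ge\alpha$. The functions $\psi_j,I_j$ of $M/s$ converge with all their derivatives to the functions $\psi,I$ of $X$.

Fix $H>0$ and put $h=H/s$. The decay gives $\chi_x\le C\sqrt n$, so \eqref{eq:tanh} yields
\begin{equation}\label{eq:small}
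\max_xm_x\le\frac{CH}{\sqrt\chi}\longrightarrow0 .
\end{equation}
The Hardy--Littlewood--Sobolev inequality \cite[Theorem~4.3]{LiebLoss} states that the kernel $|x-y|^{-d/2}$ defines a bounded quadratic form on $L^{4/3}(\mathbb R^d)$. Apply it to the step function formed by $3^d$ adjacent periods of $f\ge0$. We obtain $\sum_{x,y}f_xG_{xy}f_y\le A\|f\|_{4/3}^2$, with $A$ depending only on $d$ and $r$. The entropy inequality and \eqref{eq:subg} now give
\[
\sum_xf_xm_x\le I_j(H)+\frac A2\|f\|_{4/3}^2 .
\]
The choice $f_x=m_x^3/(A\|m\|_4^2)$ shows that $\|m\|_4^2\le2AI_j(H)$. Insert this and \eqref{eq:small} into \eqref{eq:free} and let $j\to\infty$. Since $I'(H)=H\psi''(H)$, we find
\[
\psi(H)\le\tfrac12HI'(H)+2A^2I(H)^2\qquad\text{for all }H>0 .
\]
By Lemma~\ref{lem:atom} the increasing function $I$ is bounded, so $\liminf_{H\to\infty}HI'(H)=0$. The right side is therefore bounded along a sequence $H\to\infty$. This contradicts $\psi(H)=\ln\E\cosh(HX)\ge\ln(1+H^2/2)$.
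\end{proof}

\begin{remark}
The critical Curie--Weiss model has correlations of order $n^{-1/2}$, so it lies on the borderline of Theorem~\ref{thm:decay}, and its limit law is not normal \cite{EllisNewman}. The profile $\ell^{2-d}$ of mean-field criticality meets the condition exactly when $d\ge4$. The planar critical profile $\ell^{-1/4}$ does not.
\end{remark}

\section{Stationary ferromagnets}\label{sec:stat}

Translation invariance does not prevent cancellation. For even $L$, the two cosets of a subgroup of index two can carry independent ordered models, and then $M$ is small with probability close to $\frac12$. We show that a diverging susceptibility can nevertheless not pass for weak correlation. In this section all ferromagnets are stationary, so $\chi_x=\chi=\chi(J)$, and $\|J\|_1=\sum_gJ(g)$.

\subsection{Anti-concentration}

We need a random-cluster analogue of the tree-graph bound of \cite{AizenmanNewman}. Related moment bounds appear in \cite{Hutchcroft}. We give a direct proof by the backbone exploration of \cite{Aizenman}.

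\begin{lemma}\label{lem:cluster}
For a stationary ferromagnet, $\E|\cC_x|^2\le(1+\|J\|_1)\chi^3$.
\end{lemma}

\begin{proof}
Fix $y$ and an order of the edges. Generate the configuration conditioned on $y\in\cC_x$ from $\zeta$, as in Section~\ref{sec:graphical}. Start a walk at $x$. At each vertex other than $y$, examine the unexamined incident edges in order until one is found in $\zeta$, and cross it. By parity the walk ends at $y$. Let $\Gamma$ be its set of vertices.

Let $\Xi_F(A)$ be the sum of $\prod_{e\in\zeta}v_e$ over edge sets $\zeta$ disjoint from $F$ with $\partial\zeta=A$. The ratio $\Xi_F(\{u\}\triangle\{y\})/\Xi_F(\emptyset)$ is the two-point function with the edges of $F$ removed, so it is at most $G_{uy}$. Sum over the possible walks $\pi$ up to the first visit to $u$, each with its examined set $F(\pi)$. This gives
\begin{align*}
G_{xy}\Prob(u\in\Gamma)&=\sum_\pi\frac{\Xi_{F(\pi)}(\{u\}\triangle\{y\})}{\Xi_\emptyset(\emptyset)}\prod_{e\in\pi}v_e\\
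&\le G_{uy}\sum_\pi\frac{\Xi_{F(\pi)}(\emptyset)}{\Xi_\emptyset(\emptyset)}\prod_{e\in\pi}v_e\le G_{uy}G_{xu}.
\end{align*}
The last step holds because each $\pi$ is a possible complete walk for the pair $x,u$.

Condition on the whole walk, with examined set $F$. Off $F$ the configuration has the random-cluster law with $F$ removed. Independently, each edge $e\in F$ outside the walk is open with probability $v_e\le J_e$. Every edge of $F$ meets $\Gamma$. So the set $\Gamma'$ consisting of $\Gamma$ and the endpoints of the open edges of $F$ has mean size at most $(1+\|J\|_1)|\Gamma|$. The cluster $\cC_x$ is the union of the clusters off $F$ of the points of $\Gamma'$, and each of these has mean size at most $\chi$. In the unconditioned measure we obtain
\[
\E\bigl[|\cC_x|;\,y\in\cC_x\bigr]\le(1+\|J\|_1)\,\chi\sum_uG_{xu}G_{uy},
\]
and it remains to sum over $y$.
\end{proof}

\begin{proposition}\label{prop:anti}
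There is an absolute constant $C$ such that, for every stationary ferromagnet, every $t>0$ and every $\chi_1\in[1,\chi]$,
\[
\Prob(M^2\le tn)\le C\sqrt{t/\chi_1}+C(1+\|J\|_1)\,\chi_1\sqrt{\chi/n}.
\]
\end{proposition}

\begin{proof}
Put $N=(1+\|J\|_1)\chi_1^2$ and $\delta=(1+\|J\|_1)\chi_1\sqrt{\chi/n}$. We may assume $\delta\le1$. Let $V=\sum_x\min\{|\cC_x|,N\}$, and choose $\beta\in[0,1]$ with $\chi(\beta J)=\chi_1$.

Consider first the couplings $\beta J$. Lemma~\ref{lem:cluster} and the inequality $\min\{c,N\}\ge c-c^2/(4N)$ give $\E V\ge\frac34n\chi_1$. Given $\cC_x$, the remaining sites carry their own random-cluster measure, which is stochastically smaller than the original one. The terms of $V$ at $x$ and $y$ therefore have covariance at most $N^2\Prob(y\in\cC_x)$, and $\Var V\le nN^2\chi_1$. By Chebyshev's inequality,
\begin{equation}\label{eq:V}
\Prob\bigl(V<\tfrac12n\chi_1\bigr)\le\frac{16N^2}{n\chi_1}\le16\delta^2 .
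\end{equation}
Since $V$ is increasing, \eqref{eq:V} also holds for the couplings $J$, which we use from now on.

Put $a=\sqrt{tn}$, $W=\sum_\cC|\cC|^2$ and $\Sigma=\sum_\cC\min\{|\cC|,a\}^2$, with sums over clusters. At most $\Sigma/a^2$ clusters are larger than $a$, so the Cauchy--Schwarz inequality gives $V\le\Sigma+N\sqrt{W\Sigma}/a$. One of the two terms is at least $V/2$, and hence
\[
\frac a{\sqrt\Sigma}\le a\sqrt{\frac2V}+\frac{2N\sqrt W}V .
\]
Given the clusters, $M$ is a sum of independent terms $\pm|\cC|$. The Kolmogorov--Rogozin inequality \cite{Petrov} bounds the conditional probability of $|M|\le a$ by $Ca/\sqrt\Sigma$. The claim follows from \eqref{eq:V} and $\E\sqrt W\le\sqrt{n\chi}$.
\end{proof}

\subsection{A test of fit}

For large $n$ set
\[
B=\ln\ln n,\qquad T=n^{1/100},\qquad\eta=n^{-1/2}\ln n .
\]
Write $\Gh(g)=\frac1n\sum_x\sigma_x\sigma_{x+g}$ and $Y_x^J=\sum_gJ(g)\sigma_{x+g}$. The weight of $\sigma$ is $e^{\cH_J}$, with $\cH_J=\frac n2\sum_gJ(g)\Gh(g)$.

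\begin{definition}[Fit]
A configuration fits $J$ if
\[
\Bigl|\frac1n\sum_x\bigl(\sigma_x-\tanh Y^J_x\bigr)\sigma_{x+g}\Bigr|\le\eta\qquad\text{for every }g\ne0 .
\]
\end{definition}

These are approximate pseudo-likelihood equations \cite{Besag,ChatterjeeSG}.

\begin{lemma}\label{lem:fit}
The following hold uniformly over $\|J\|_1,\|J'\|_1\le B$.
\begin{enumerate}
\item[(a)] A realisation of the model $J$ fits $J$ with probability $1-o(1)$.
\item[(b)] If some configuration fits both $J$ and $J'$, then $\|J-J'\|_2\le n^{-1/8+o(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) we use Chatterjee's concentration inequality \cite[Theorem~1.5]{ChatterjeeStein}. Let $(\sigma,\sigma')$ be exchangeable, let $F$ be antisymmetric, and put $f(\sigma)=\E[F(\sigma,\sigma')\mid\sigma]$. If $\frac12|F|\,|f(\sigma)-f(\sigma')|\le c$, then $\Prob(|f|\ge\eta)\le2e^{-\eta^2/(2c)}$. Obtain $\sigma'$ by resampling the spin at a uniform site $x$ from its conditional law, and take $F=(\sigma_x-\sigma'_x)\sigma_{x+g}$. Then $f$ is the average in the definition of fit, and $c=(6+2B)/n$ is admissible. A union bound over $g$ gives (a).

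For (b), put $u=J-J'$ and $w_x=Y^J_x-Y^{J'}_x$, so that $\|u\|_1\le2B$. Subtract the two fit conditions and sum them against $u(g)$. As $\tanh'\ge e^{-2B}$ on $[-B,B]$,
\[
\frac{e^{-2B}}n\sum_xw_x^2\le\frac1n\sum_x\bigl(\tanh Y_x^J-\tanh Y_x^{J'}\bigr)w_x\le4B\eta .
\]
The residuals $e_x=\sigma_x-\tanh Y^J_x$ satisfy $|e_x|\le2$ and $e_x\sigma_x\ge e^{-2B}$. The fit of $J$ gives
\[
\Bigl|\frac1n\sum_xe_{x+g}w_x-\frac{u(g)}n\sum_xe_x\sigma_x\Bigr|\le2B\eta .
\]
By the Cauchy--Schwarz inequality, $|u(g)|\le e^{2B}\bigl(4e^B\sqrt{B\eta}+2B\eta\bigr)=n^{-1/4+o(1)}$. Finally $\|u\|_2^2\le2B\|u\|_\infty$.
\end{proof}

\subsection{The bound and its optimality}

Let $\cA$ be the set of configurations that satisfy three conditions:
\begin{enumerate}
\item[(A1)] $\Gh(g)\le1-2/B$ for every $g\ne0$;
\item[(A2)] $\sum_g\Gh(g)^2\le T\ln n$ and $M^2\le nT\ln n$;
\item[(A3)] the configuration fits some stationary ferromagnet $J'$ with $\|J'\|_1\le B$ and $\chi(J')\le T$.
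\end{enumerate}
Define
\begin{equation}\label{eq:U}
U=\frac{M^2}{nq_\alpha}\quad\text{on }\cA,\qquad U=n\quad\text{off }\cA .
\end{equation}
Call a sequence of stationary ferromagnets regular if $\|J\|_1$ is bounded and $\chi\le n^{1/100}$.

\begin{theorem}[One realisation]\label{thm:stat}
Let $k=1$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] The bound \eqref{eq:U} is valid for the class of all stationary ferromagnets.
\item[(b)] Along every regular sequence, $U/\chi$ converges in law to $Z^2/q_\alpha$. In particular $U$ is informative.
\item[(c)] If $U'$ is valid for all stationary ferromagnets, then along every regular sequence and for every $u>1$,
\[
\limsup_{L\to\infty}\Prob(U'\le u\chi)\le\Prob(Z^2/q_\alpha\le u).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take any sequence of couplings $J$. Since $\chi\le n$, the bound can fail only on $\cA\cap\{M^2<q_\alpha s^2\}$. Passing to subsequences, we may assume that each alternative below holds for all $L$ or for none. If $\chi\le T\ln^2n$, then $n\chi^4=o(s^4)$, and Lemma~\ref{lem:limit} gives $\Prob(M^2<q_\alpha s^2)\to\alpha$. So suppose $\chi>T\ln^2n$. We show that $\Prob(\cA)\to0$.

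If $\|J\|_1>B$, then by (A1) each configuration in $\cA$ has at most $e^{-n}$ times the weight of the all-plus configuration, and $\Prob(\cA)\le(2/e)^n$. So let $\|J\|_1\le B$. If no configuration in $\cA$ fits $J$, we are done by Lemma~\ref{lem:fit}(a). Otherwise fix one that does, take $J'$ from (A3), and put
\[
J_0=\min\{J,J'\},\qquad D=J-J_0,\qquad\chi_0=\chi(J_0),\qquad\lambda=\|D\|_1,\qquad\gamma=n^{-0.045}.
\]
These quantities are deterministic. Griffiths' inequalities give $\chi_0\le T$. By Lemma~\ref{lem:fit}(b), (A2) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:HD}
\cH_D\le n^{1-1/8+1/200+o(1)}=n^{0.88+o(1)}\qquad\text{on all of }\cA .
\end{equation}
Write $m(\beta,h)$ for the magnetisation per site with couplings $J_0+\beta D$ and field $h$, and $\av\cdot^0$ for the expectation with couplings $J_0$ and no field.

\emph{Case 1: $\lambda\chi_0\ge1+\gamma$.} Put $h=(\gamma/\chi_0^3)^{1/2}$ and $m=m(0,h)$. The logarithmic derivative of \eqref{eq:product} for $M$, together with \eqref{eq:tree}, gives
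\[
nm\ge n\chi_0h-2h^3\sum_ja_j^{-4}\ge n\chi_0h-\tfrac13n\chi_0^4h^3=n\chi_0h\bigl(1-\tfrac\gamma3\bigr).
\]
Hence $m\ge\frac23\chi_0h$ and $\lambda m-h\ge\frac13\gamma h$. Use the model $J_0$ in the field $h$ as a trial law in the Gibbs variational principle. Under it, $\cH_D$ has mean at least $\frac12n\lambda m^2$ by Griffiths' inequalities. Its entropy relative to $\av\cdot^0$ is $nhm-n\int_0^hm(0,y)\,dy$, which is at most $\frac12nhm$ by concavity. Therefore
\[
\ln\av{e^{\cH_D}}^0\ge\frac n2\,m(\lambda m-h)\ge\frac{n\gamma^2}{9\chi_0^2}\ge\frac{n^{0.89}}9 .
\]
With \eqref{eq:HD} this gives $\Prob(\cA)=\av{\mathbf 1_\cA e^{\cH_D}}^0/\av{e^{\cH_D}}^0\to0$.

\emph{Case 2: $\lambda\chi_0<1+\gamma$.} We use a mean-field upper bound in the manner of \cite{ABF,Thompson}, taken relative to $J_0$. By \eqref{eq:ghs}, $\partial_\beta m\le\lambda m\,\partial_hm$. Put $h=\gamma^{3/2}$ and $\bar m=m(1,h)$, and define $h(\beta)>0$ by $m(\beta,h(\beta))=\bar m$. Then $h'(\beta)\ge-\lambda\bar m$, so $h(0)\le y:=h+\lambda\bar m$. By \eqref{eq:tanh}, $\bar m\le\chi_0\tanh y$, and thus
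\[
y\le\gamma^{3/2}+(1+\gamma)\tanh y .
\]
This forces $y\le3$. On that range $y-\tanh y\ge cy^3$, so $cy^3\le\gamma^{3/2}+\gamma y$. Hence $y\le C\sqrt\gamma$ and $\bar m\le CT\sqrt\gamma$.

For the couplings $J$, Jensen's inequality gives $h\av{|M|}\le\ln2+\ln\av{e^{hM}}\le\ln2+nh\bar m$. H\"older's inequality and $\av{M^4}\le3s^4$ give $s\le\sqrt3\av{|M|}$. It follows that $\sqrt{\chi/n}=s/n\le CT\sqrt\gamma$. Apply Proposition~\ref{prop:anti} with $t=T\ln n$ and $\chi_1=T\ln^2n$. By (A2),
\[
\Prob(\cA)\le\frac C{\sqrt{\ln n}}+C(1+B)\,T^2\sqrt\gamma\,\ln^2n\longrightarrow0,
\]
because $T^2\sqrt\gamma=n^{-0.0025}$. This proves (a).

For (b), the realisation fits $J$ with probability tending to one. On that event (A3) holds with $J'=J$, and $\Gh(g)\le\tanh\|J\|_1+\eta$ for $g\ne0$, which gives (A1) for large $n$. By \eqref{eq:wick} and the Cauchy--Schwarz inequality, $\E\sum_g\Gh(g)^2\le3\sum_gG_{0g}^2\le3T$. Markov's inequality then gives (A2) with probability tending to one. Thus $\Prob(\cA)\to1$, and $M/s$ is asymptotically standard normal by Lemma~\ref{lem:limit}.

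For (c), fix $v>u$ and tilt the law by $\exp\bigl(\frac12(1-1/v)M^2/s^2\bigr)$. This adds a positive constant to every coupling, so the tilted law $\nu'$ is a stationary ferromagnet. By \eqref{eq:subg}, the variables $\exp(cM^2/s^2)$ are uniformly integrable for each $c<\frac12$. Under $\nu'$, therefore, $M/s$ converges in law to $\sqrt v\,Z$, and $\chi(\nu')/\chi\to v$. Validity gives $\limsup\nu'(U'\le u\chi)\le\alpha$. For $\alpha'\in(\alpha,1)$, the event $\{M^2\le vq_{\alpha'}s^2\}$ has $\nu'$-probability tending to $\alpha'$. The likelihood ratio increases with $M^2$, so the Neyman--Pearson lemma gives, for large $L$,
\[
\Prob(U'\le u\chi)\le\Prob(M^2\le vq_{\alpha'}s^2)\longrightarrow\Prob(Z^2\le vq_{\alpha'}).
\]
Let $\alpha'\downarrow\alpha$ and $v\downarrow u$.
\end{proof}

At 95\% confidence $1/q_\alpha\approx254$, and the median of $Z^2/q_\alpha$ is about $116$. Along regular sequences this is the exact median factor lost by assuming nothing about the decay.

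\section{Discussion}\label{sec:discussion}

\begin{table}[t]
\centering
\caption{Necessary and sufficient conditions on the profile for a valid informative bound. The ferromagnets have zero external field.}
\label{tab:summary}
\small
\begin{tabular}{lll}
\toprule
Class & Realisations & Condition\\
\midrule
Stationary $\pm1$ fields & any $k$ & $\sum\ell^{d-1}r(\ell)<\infty$\\
Stationary Gaussian fields & $k=1$ & $r(\ell)=O(\ell^{-d})$\\
Stationary Gaussian fields & $k\ge2$ & none\\
Ferromagnets & $2^{-k}>\alpha$ & $r(\ell)=O(\ell^{-d/2})$\\
Ferromagnets & $2^{-k}<\alpha$ & none\\
Stationary ferromagnets & any $k$ & none\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:summary} collects the conditions. The lower bounds allow any statistic of the full configurations, so they also apply to partial observation. The upper bounds for ferromagnets rely on the absence of an external field, which in particular makes the mean spin known. They concern the average spin, and we have not treated the floors of the energy or of $|M|$. At $\alpha=2^{-k}$ the condition $r(\ell)=O(\ell^{-d/2})$ is sufficient, and we do not know whether it is necessary.

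The constants $\varepsilon$ in Section~\ref{sec:ferro} come from compactness and are not explicit. Theorem~\ref{thm:stat} is asymptotic, and we make no claim that (A3) can be checked efficiently. The exponent $1/100$ has not been optimised. Outside regular sequences the bound \eqref{eq:U} remains valid but may take the trivial value $n$. In particular, we have not shown that it is within a constant factor of $\chi$ at a critical point.

\section{Conclusion}\label{sec:conclusion}

The decay needed to bound the floor from one realisation depends on the structure of the field. At confidence above one half, it is summability for stationary sign fields, order $\ell^{-d}$ for stationary Gaussian fields, and order $\ell^{-d/2}$ for zero-field ferromagnets. For the last class the condition disappears once the number of realisations exceeds $\log_2(1/\alpha)$, or once the couplings are translation invariant. It remains open whether one realisation determines the floor of every stationary ferromagnet up to a constant factor, including the critical ones.

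\end{document}
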